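# Exact Imitability of Infinite-Horizon Causal Templates Is Undecidable, Even with Perfect Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal template is a finite diagram that repeats at every time step. Ruan and Di (2022) gave a template for driving in which a policy that reads two consecutive steps matches the expert's discounted return. We show that no algorithm extends this analysis to all templates. Call a template imitable if a policy chosen from the observational distribution exactly matches the expert's return in every compatible model. Models may have finite alphabets of any size, hidden variables may form chains across time, and policies may depend on time. Imitability is undecidable, even with one action and one reward per step, lags of at most one, and an imitator that remembers all its observations. It is also undecidable whether a finite history window suffices. When one does, its length has no computable bound in the number of variables. The proof turns a set of Wang tiles into a template that is imitable exactly when the tiles cover the plane. The shortest sufficient window is essentially a multiple of the shortest vertical period of a tiling.

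## 1 Introduction

Causal imitation learning asks when a learner can equal an expert whose reward and inputs are partly hidden. For one reward in a finite diagram, the graph settles the question. The π-backdoor criterion covers one action (Zhang, Kumor, and Bareinboim 2020). The sequential π-backdoor criterion covers several actions, and it is complete and efficiently testable (Kumor, Zhang, and Bareinboim 2021).

Ruan and Di (2022) moved to a repeating template with an infinite horizon and a reward at every step. In their template, the three variables $S_t,A_{t-1},S_{t-1}$ suffice for imitation. They suggest applying the approach to other domains, and they test whether longer histories help. Two general questions follow. Which templates are imitable, and how much history does imitation need?

Existing results point toward finite answers. Tagor, Li, and Bareinboim (2026) justify a sliding window for a terminal reward, assuming that influence and confounding have bounded reach. For causal identification in periodic graphs, a segment of computable length always suffices (Jahn, Karnik, and Schulman 2025). The closest hardness results we know use more than a diagram. Imitability is NP-hard when context-specific independences are added (Jamshidi, Akbari, and Kiyavash 2023), and planning is undecidable for numerically specified POMDPs (Madani, Hanks, and Condon 2003).

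The difficulty with a template is that one policy must serve many rewards.

**Example 1.** A tail light $V$ and a road condition $U$ are hidden, independent fair bits. A sensor records the integer $C=V+U$, and the expert brakes according to $A_0=V$. Let $R_0=0$ if $(C,A_0)$ is $(0,1)$ or $(2,0)$, and let $R_0=1$ otherwise. Let $R_1=A_0\oplus U$.

The policy $P(a_0\mid c)$ matches $R_0$, and the policy $P(a_0)$ matches $R_1$. However, every policy has $\mathbb E[R_0+R_1]=5/4$, against $3/2$ for the expert. If the tail light were recorded, matching both rewards would force the imitator to read it, although neither reward alone requires this.

We develop this effect into rules of the form "if these two variables are copied, then one of those two must be copied." A copied variable has two coordinates, the time of the action and the lag of the variable. A diagram that repeats in one direction can therefore impose tiling constraints in two. Our contributions are these:

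- We reduce plane tiling to exact imitability with perfect recall, and show that imitability is co-r.e.-complete.
- We tie the shortest window of a possibly time-dependent imitator to the shortest vertical period of a tiling. This window has no computable bound.
- We show that no computable horizon certifies imitability, in contrast to identification.

Section 2 defines the problem and Section 3 builds the template. Section 4 determines when imitation succeeds in it, and Section 5 gives the main theorem. The longer proofs are in the appendix.

## 2 Sequential Causal Imitation from a Template

**Conventions:** Time starts at $0$. A variable at a negative time has the value $\bot$. A rational discount $\gamma\in(0,1)$ is fixed. We write $Y\leftarrow Y_1,Y_2$ to list the parents of $Y$.

### 2.1 Preliminaries on Causal Templates

**Templates:** A template $\mathcal G$ has finitely many variables, each observed or hidden. Each arrow has a nonnegative integer lag, and the arrows of lag $0$ are acyclic. One observed variable $A$ is the action, and one hidden variable $R$ is the reward. The other observed variables form the state $S_t$, which precedes $A_t$.

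**Models:** A model gives each variable a finite alphabet and a structural function with independent noise. The functions and noise laws are the same at all times. The mechanism of $A$ is the expert. The observational distribution is the law of $(S_t,A_t)_{t\ge0}$.

**Policies:** A policy is a sequence of kernels $\pi_t(a_t\mid s_{0:t},a_{0:t-1})$. It has *window* $k$ if $\pi_t$ depends only on $s_{t-k:t}$ and $a_{t-k:t-1}$. The imitator of Ruan and Di has window $1$.

### 2.2 Preliminaries on Tilings

A Wang tile is a unit square with colored sides. In a tiling by a finite set $\mathcal T$, tiles are translated and touching sides must agree. Let $h(\mathcal T)$ be the least $h\ge1$ such that some tiling of the plane has vertical period $h$. Set $h(\mathcal T)=\infty$ if there is none. By the pigeonhole principle, $h(\mathcal T)<\infty$ exactly when a doubly periodic tiling exists.

We use two classical theorems.

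- From a Turing machine one can compute a tile set that tiles the plane if and only if the machine never halts (Berger 1966).
- It is undecidable whether a tile set has a doubly periodic tiling (Gurevich and Koryakov 1972).

### 2.3 Problem Formulation

We take the objective from Ruan and Di (2022) and the quantifiers from Zhang, Kumor, and Bareinboim (2020).

**Definition 1.** A template is *imitable* if, for each of its observational distributions $P$, some policy $\pi$ satisfies

$$\mathbb E\Big[\sum_t\gamma^tR_t\;\Big|\;\mathrm{do}(\pi)\Big]=\mathbb E\Big[\sum_t\gamma^tR_t\Big]\tag{1}$$

in every model with observational distribution $P$. Let $w(\mathcal G)$ be the least $k$ such that $\pi$ can always be chosen with window $k$, or $\infty$ if there is no such $k$.

Ruan and Di require stationary policies. We let $\pi_t$ depend on $t$, as Kumor, Zhang, and Bareinboim (2021) do. Our impossibility statements therefore cover stationary policies, while the imitators we construct use the time index. A policy with full history can read this index from the length of its input.

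## 3 Causal Template for Tilings

### 3.1 Rule Systems

A *rule system* has finitely many *rules*. A unary rule owns one *port* and a binary rule owns two. A *wire* $p\to q$ joins two ports and has an offset

$$(\alpha,\beta)\in\{(0,0),(1,0),(0,1)\}.$$

The port $p_0$ of one unary rule is the *seed*. Some other ports are *forbidden*. Viewing wires as edges between rules, we require:

- **(G1)** There is no undirected cycle of length at most three. This excludes loops and parallel wires.
- **(G2)** The wires with $\beta=0$ form no directed cycle.

A *cell* is a pair $(t,\ell)$ with $0\le\ell\le t$. We call $t$ its column and $\ell$ its row. A *marking* on a set $\Omega$ of cells selects some ports at each cell of $\Omega$. Port $q$ is *called* at $(t,\ell)$ if some wire $p\to q$ has $p$ marked at $(t+\alpha,\ell-\beta)$.

The marking is *valid* if:

1. no forbidden port is marked;
2. the seed is marked at every $(t,0)\in\Omega$;
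3. at every cell of $\Omega$, each rule whose ports are all called has a marked port.

Let $\Omega_{H,W}$ be the box $H\le t<H+W$, $0\le\ell\le H$.

**Proposition 1.** *From $\mathcal T$ one can compute a rule system with the following properties.*

1. *If $\mathcal T$ tiles the plane, there is a valid marking on all cells with no marks above row $h(\mathcal T)$.*
2. *A valid marking on $\Omega_{H,W}$ yields a tiling of a $W\times H$ rectangle. If its column $H$ has no marks above a row $\ell_0<H$, it yields a tiling of a $W\times h$ rectangle with equal top and bottom colors, for some $1\le h\le\ell_0$.*

### 3.2 The Base Diagram

Each rule $g$ has a hidden root $U^g$. Each port $p$ of $g$ has hidden roots $V^p,Q^p$ and two further variables:

$$C^p_s\leftarrow V^p_s,U^g_s,Q^p_s,\qquad Z^p_s\leftarrow V^p_s,\ \big(C^q_{s-\alpha-\beta}\big)_{p\to q}.\tag{2}$$

The last tuple ranges over the wires leaving $p$. Every $C^p$ is observed, and $Z^p$ is observed unless $p$ is forbidden. We also add hidden *memories*:

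$$X^p_t\leftarrow X^p_{t-1},Z^p_t,\qquad \bar Q^p_t\leftarrow\bar Q^p_{t-1},Q^p_t,\qquad \bar U^g_t\leftarrow\bar U^g_{t-1},U^g_t.\tag{3}$$

The expert will act on the memories $X^p$. A mark on $p$ at $(t,\ell)$ will mean that the imitator uses the true $Z^p_{t-\ell}$ when it reproduces $X^p_t$. The reward will inspect the tuples in Table 1, which we call *tests*.

| One test for each | Members at time $t$ |
|---|---|
| seed | $X^{p_0}_t,\ Z^{p_0}_t$ |
| wire $p\to q$ | $X^q_t,\ X^p_{t+\alpha},\ \bar Q^{q'}_t$ |
| binary rule with ports $q,q'$ | $X^q_t,\ X^{q'}_t$ |
| unary rule $g$ with port $q$ | $X^q_t,\ \bar U^g_t$ |

*Table 1: The tests. In a wire test, $q'$ is the other port of the rule of $q$. The last member is omitted if that rule is unary.*

### 3.3 One Action and One Reward

Number the ports $1,\dots,r$ and the tests $0,\dots,m-1$. Put

$$K=m2^{r+1},\qquad b_e=2K+e2^{r+1}.$$

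Multiply every lag of the base diagram by $K$. This gives $K$ independent *copies*, one for each residue of the new time index $\tau$ modulo $K$. We write $Y(\tau)$ for a base variable at time $\tau$, so that $Y_t=Y(Kt)$ in copy $0$. Now add three variables.

- A hidden clock $L_\tau\leftarrow L_{\tau-1}$.
- The action $A_\tau$, whose parents are $X^p(\tau-2^p)$ for all ports $p$.
- The reward $R_\tau$. Its parents are $L_\tau$ and the members of each test $e$ taken at time $\tau-b_e$, except that each member $X^p(\sigma)$ is replaced by the action $A_{\sigma+2^p}$ that reads it.

The action parents of $R_\tau$ lie at times in $[\tau-3K,\tau-1]$. Actions affect no observed variable.

**Copy property:** Apart from the clock and the action noises, the parents of $R_\tau$ depend only on the following items:

- one instance of each test $e$, in copy $\tau-b_e$;
- for each member $X^p$ of $e$ and each port $p'\ne p$, one variable $X^{p'}$, in copy $\tau-b_e+2^p-2^{p'}$.

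These items lie in pairwise distinct copies. Indeed, $2^p-2^{p'}$ is nonzero, determines $(p,p')$, and is smaller than $2^r$ in absolute value. The $b_e$ are spaced $2^{r+1}$ apart modulo $K$.

Finally, replace each arrow of lag above one by its own chain of hidden relays. The result is the template $\mathcal G$, whose lags are $0$ and $1$.

## 4 Imitators and Markings

### 4.1 Why Imitators Fail without a Marking

We choose a model in which $C^q$ hides each entry of a secret table $V^q$ among many decoys, while $Z^q$ reveals one entry. The tests force a called port to report a listed value. They also stop both ports of a rule from reporting decoys.

The main obstacle is perfect recall: an imitator could identify the secrets by comparing $C^q$ with $C^{q'}$. We prove that doing so makes its report depend on $Q^{q'}$, which the wire test detects. Thus one of the two ports must copy its $Z$.

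**Proposition 2.** *Suppose that $\Omega_{H,W}$ has no valid marking. Then in some model of $\mathcal G$, every policy has a strictly smaller return than the expert.*

*The same conclusion holds for policies of window $k$ if every valid marking on $\Omega_{H,W}$ has a mark in column $H$ above row $\lfloor k/K\rfloor+1$.*

This holds even for policies chosen with full knowledge of the model.

### 4.2 An Imitator from a Marking

Conversely, a marking tells the imitator which of the expert's inputs to copy and which to simulate.

**Proposition 3.** *Suppose there is a valid marking on all cells with no marks above row $h\le\infty$. For every observational distribution $P$ of $\mathcal G$, there is a policy of window $K(h+6)$ that matches the law of every $R_\tau$ in every model with observational distribution $P$.*

## 5 Undecidability of Imitation

**Theorem 1.** *From a tile set $\mathcal T$ one can compute an integer $K$ and a template $\mathcal G$, with lags at most one, such that:*

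1. *$\mathcal G$ is imitable if and only if $\mathcal T$ tiles the plane;*
2. *$K\,(h(\mathcal T)-1)\le w(\mathcal G)\le K\,(h(\mathcal T)+6)$.*

*Proof.* If $\mathcal T$ tiles the plane, Props. 1 and 3 give imitability and the upper bound. Otherwise, by compactness, some $W\times W$ square has no tiling. Props. 1 and 2 with $H=W$ then show that $\mathcal G$ is not imitable.

For the lower bound, let $k<K(h(\mathcal T)-1)$ and $\ell_0=\lfloor k/K\rfloor+1$. Then $\ell_0<h(\mathcal T)$. By compactness, there is a $W$ such that no $W\times h$ rectangle with $1\le h\le\ell_0$ has a tiling with equal top and bottom colors. Props. 1 and 2 with $H=\ell_0+1$ rule out window $k$. ∎

**Corollary 1.** *The following hold for templates with lags at most one. Here $n$ is the number of variables.*

1. *Imitability is co-r.e.-complete, and hence undecidable.*
2. *It is undecidable whether $w(\mathcal G)<\infty$.*
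3. *No computable function of $n$ bounds the finite values of $w(\mathcal G)$.*
4. *There is no computable horizon $T(n)$ that certifies imitability. That is, for each computable $T$, some non-imitable template has, for every observational distribution, a policy matching the laws of $R_0,\dots,R_{T(n)}$ in all compatible models.*

In $\mathcal G$, any single reward $R_\tau$ is easy to imitate. Its hidden parents are independent of its observed parents (Appendix C). By the copy property, it is enough to draw the action in the seed test given $Z^{p_0}$, and to draw the other action parents from their joint observational law. The undecidability comes from requiring one policy to serve all steps.

## 6 Conclusions

The two-step guarantee of Ruan and Di has no effective generalization to all templates. No decidable graphical criterion is both sound and complete for Eq. (1), and no computable rule can choose a sufficient window whenever one exists.

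These results concern exact imitation with unrestricted finite alphabets. The return gaps in our models are positive but can be extremely small, so we make no claim about a fixed error tolerance. The construction also uses hidden memories of unbounded reach, which the assumption of Tagor, Li, and Bareinboim (2026) excludes. We leave open whether imitability is decidable when hidden directed paths have bounded length.

## Appendix

### A Proof of Proposition 1

**Construction.** A *label* is either a pair $(\theta,c)$ of a tile and a color, or the symbol STOP. The color $c$ records the bottom color of a column. Each label is a unary rule. Offsets are $(0,0)$ unless stated.

A *menu* for labels $\lambda_1,\dots,\lambda_d$, with $d\ge0$, has binary rules $g_1,\dots,g_d$ and a unary rule $g_{d+1}$ whose port is forbidden. For $i\le d$, wire the first port of $g_i$ to $\lambda_i$ and the second to all ports of $g_{i+1}$. Wiring a port to the menu means wiring it to all ports of $g_1$. In a valid marking, a called menu forces a mark on one of its labels.

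We add the following parts.

- Wire the seed to a menu of all labels $(\theta,\mathrm{bottom}(\theta))$.
- Wire each label $(\theta,c)$, with offset $(0,1)$, to its own menu. This menu lists all $(\theta',c)$ with $\mathrm{bottom}(\theta')=\mathrm{top}(\theta)$. It also lists STOP if $\mathrm{top}(\theta)=c$.
- Say that $(\lambda,\lambda')$ *clashes* if exactly one of them is STOP, or if the right color of $\lambda$ differs from the left color of $\lambda'$. For each clash, add a binary rule with both ports forbidden. Wire $\lambda$ to its first port. Wire $\lambda'$ to its second port with offset $(1,0)$.

Finally, subdivide each wire by a new unary rule, keeping the offset on the second half. This gives (G1). Every directed cycle contains a wire of offset $(0,1)$, which gives (G2).

**Part 1.** Take a tiling, with vertical period $h=h(\mathcal T)$ if that is finite. Mark the seed in row $0$. At a cell $(t,\ell)$ with $\ell<h$, mark the label formed by the tile at $(t,\ell)$ and the bottom color of the tile at $(t,0)$. In row $h$, mark STOP.

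In each called menu, mark the ports leading to the chosen label. Mark each called subdividing port. No clash rule has both ports called, so the marking is valid.

**Part 2.** In each column, the menus give a sequence of marked, vertically compatible labels. It starts in row $0$ and continues until STOP or row $H$. Fix one such sequence per column. The clash rules make neighboring sequences agree horizontally.

If no sequence reaches STOP, the whole box is tiled. Otherwise let $h\ge1$ be the first row in which one does. The neighboring sequences must also have STOP in row $h$, and hence all do. Rows $0,\dots,h-1$ then form a tiling with equal top and bottom colors, which can be stacked to any height.

If column $H$ has no marks above row $\ell_0<H$, the second case holds with $h\le\ell_0$. ∎

### B Proof of Proposition 2

#### B.1 The gadget

Fix a prime $N$ and nonempty finite sets $\mathcal I_1,\mathcal I_2$. All vectors lie in $\mathbb F_N^D$, where $D=N(|\mathcal I_1|+|\mathcal I_2|)$. The variables $V_1,V_2,U,Q_1,Q_2$ below are independent.

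**Secrets.** The table $V_i$ has independent uniform entries $V_i[j]$, for $j\in\mathcal I_i$.

**Decoys.** Let $U=(U_1,U_2)$, where $U_i$ has $N-1$ vectors in each row $j\in\mathcal I_i$. Each $U_i$ alone is uniform, but every vector of $U_1$ is orthogonal to every vector of $U_2$.

To obtain this law, draw $U_1$ and $U_2'$ independently and uniformly. Choose $\Gamma$ uniformly among the invertible matrices that send all vectors of $U_2'$ into the orthogonal complement of $U_1$. Such matrices exist by the choice of $D$. Put $U_2=\Gamma U_2'$.

The law of $U_1$ is invariant under invertible matrices, so the same holds for the law of $U_2$ given $U_2'$. Thus $U_2$ is uniform on the orbit of $U_2'$, and hence uniform overall.

**Lists.** Let $c_i^\circ(V_i,U)$ be the array whose row $j$ is the multiset containing $V_i[j]$ and the decoys in row $j$ of $U_i$. Let $Q_i$ be a random function with the same domain and codomain as $c_i^\circ$. With probability $1-1/N$ it is $c_i^\circ$, and otherwise it is uniform among all such functions. Set

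$$C_i=Q_i(V_i,U),\qquad Z_i=(I_i,V_i[I_i]).$$

The indices $I_i\in\mathcal I_i$ are functions of external randomness $\Xi$, independent of the gadget. For a unary rule, take $|\mathcal I_2|=1$ and replace $V_2,Q_2,C_2,Z_2$ by constants.

A *report* for port $1$ is a pair $(J,B)\in\mathcal I_1\times\mathbb F_N^D$. It *steals* if $B=V_1[J]$ and either $J\ne I_1$ or the port is forbidden.

**Lemma 1.** *Let $(J,B,Y)$ be a function of $(C_1,C_2,Z_1,Z_2,\Xi)$, with $Z_1$ omitted if port $1$ is forbidden. If $(J,B,Y)$ is independent of $Q_2$, then*

$$P\big((J,B)\text{ steals and }Y=C_1\big)\le3/N.$$

*The same holds with the ports exchanged.*

*Proof.* Write $x=(j,b)$. Fix values $v_1,v_2,c_1,c_2$ of the secrets and lists. Let $\kappa(x\mid v_1,v_2,c_1,c_2)$ be the probability over $\Xi$ that the report is $x$, that $Y=c_1$, and that either $j\ne I_1$ or port $1$ is forbidden. This probability does not depend on $v_1[j]$. Neither does

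$$\kappa^*(x\mid v_1,v_2,c_1)=\max_{c_2}\kappa(x\mid v_1,v_2,c_1,c_2).$$

Next fix values $u,v_2,c_2$. Let $\mu(x,y\mid u,v_2,c_2)$ be the probability over $(V_1,Q_1,\Xi)$ that the report is $x$ and $Y=y$. For every function $f$,

$$P(x,y\mid Q_2=f)=\sum_{u,v_2}P(u,v_2)\,\mu\big(x,y\mid u,v_2,f(v_2,u)\big).$$

Every $f$ has positive probability, and the left side does not depend on $f$. Changing $f$ at one argument shows that $\mu$ does not depend on $c_2$ whenever $P(u,v_2)>0$.

Let $\rho=P(Q_1=c_1^\circ)$. We may now choose the maximizing $c_2$ separately for each $x$ and $v_1$. For $y=c_1^\circ(v_1,u)$, this gives

$$\mu(x,y\mid u,v_2)\ge\rho\,P(v_1)\,\kappa^*(x\mid v_1,v_2,y).$$

For fixed $u$, the map $v_1\mapsto y$ is injective, and $\mu$ is a probability distribution on $(x,y)$. Sum over $x$ and $v_1$, and average over $u$ and $v_2$. With $C^\circ=c_1^\circ(V_1,U)$, we obtain

$$\rho\;\mathbb E\sum_x\kappa^*(x\mid V_1,V_2,C^\circ)\le1.\tag{4}$$

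Let $F$ be the event that no row of $C^\circ$ has a repeated entry. Its complement has probability at most $|\mathcal I_1|N^{2-D}\le1/N$. The event in the lemma, intersected with $F$ and $\{Q_1=c_1^\circ\}$, has probability at most

$$\rho\sum_j\mathbb E\big[\mathbf 1_F\,\kappa^*\big((j,V_1[j])\mid V_1,V_2,C^\circ\big)\big].\tag{5}$$

In term $j$, condition on $C^\circ$, on $V_2$, and on the entries of $V_1$ other than $V_1[j]$. This fixes the function $\kappa^*((j,\cdot)\mid V_1,V_2,C^\circ)$. On $F$, it leaves $V_1[j]$ uniform among the $N$ entries of its row. So (5) is at most $1/N$ times the left side of (4). The two excluded events add at most $2/N$. ∎

#### B.2 The model

Give each of $U^g,V^p,Q^p,C^p,Z^p$ components indexed by $\ell=0,\dots,H$. For each rule, time $s$ and component $\ell$, use an independent gadget. The index of port $p$ is

$$I^{p,\ell}_s=\big(C^{q,\ell+\beta}_{s-\alpha-\beta}\ :\ p\to q,\ \ell+\beta\le H\big).\tag{6}$$

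Its index set is the product of the corresponding alphabets, each enlarged by $\bot$. This is not circular. Define the alphabets by decreasing $\ell$ and, for fixed $\ell$, in the reverse topological order given by (G2).

Each memory stores its last $H+1$ inputs, and each relay copies its parent. The action has one slot per port. Slot $p$ displays the memory $X^p$ if that memory is full, and is blank otherwise. In particular, the expert's actions before time $KH$ are blank.

Put $\tau^*=K(H+W+3)$ and $L_\tau=\min(\tau,\tau^*+1)$. We choose the reward last.

**Lemma 2.** *Let $N$ be large enough in terms of $H$, $W$ and the rule system. Suppose that a finite mixture of policies, selected independently at time $0$, gives the parents of $R_\tau$ their expert law for every $\tau\le\tau^*$. Then $\Omega_{H,W}$ has a valid marking. If the policies have window $k$, the marking can be chosen with no marks in column $H$ above row $\lfloor k/K\rfloor+1$.*

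*Proof.* Work in copy $0$. For $(t,\ell)\in\Omega_{H,W}$, the *report* of $p$ is the entry of $A_{Kt+2^p}$ in which the expert displays $Z^{p,\ell}_{t-\ell}$. Mark $p$ at $(t,\ell)$ if it is not forbidden and its report equals $Z^{p,\ell}_{t-\ell}$. By the seed test, the seed is almost surely marked in row $0$.

Consider a cell $(t,\ell)$ of the box and a wire $p\to q$ such that $(t+\alpha,\ell-\beta)$ is also in the box. Let $(J,B)$ be the report of $q$ at $(t,\ell)$. By (6), the report of $p$ at $(t+\alpha,\ell-\beta)$ has an entry intended for $C^{q,\ell}_{t-\ell}$. Call this entry $Y$. The wire test gives

$$\big((J,B),\,Y,\,Q^{q',\ell}_{t-\ell}\big)\ \overset{d}{=}\ \big(Z^{q,\ell}_{t-\ell},\,C^{q,\ell}_{t-\ell},\,Q^{q',\ell}_{t-\ell}\big),$$

with the last member omitted for a unary rule. On the right, the last member is independent of the first two. So Lemma 1 applies, with $\Xi$ consisting of the roots of all other gadgets and the imitator's randomness.

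For each such cell and wire, we exclude two events:

- **(E1)** $B$ is not in row $J$ of $Y$. This has probability at most $1/N$.
- **(E2)** $Y=C^{q,\ell}_{t-\ell}$ and the report steals. This has probability at most $3/N$.

For each cell and rule, we exclude two more:

- **(E3)** Some $Q_i$ of the gadget differs from $c_i^\circ$. This has probability at most $2/N$.
- **(E4)** The two reported vectors of a binary rule are orthogonal, or the reported vector of a unary rule is a decoy of the reported row. This has probability at most $2/N$ for the expert. By the rule's test, it has the same probability for the imitator.

The number of these events does not depend on $N$. For large $N$, with positive probability none occurs. Suppose then that all ports of a rule are called at some cell.

For each port, the calling wire has $Y$ equal to the true list. By (E1) and (E3), the port reports a secret or a decoy. By (E4), the ports do not all report decoys, so one reports a secret. By (E2), that port is not forbidden and reports its true index. It is therefore marked, and the marking is valid.

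Now suppose that the policies have window $k$. Each action before time $KH$ is a parent of some $R_\tau$ with $\tau\le\tau^*$, so it is almost surely blank and stores no information. All later actions are thus functions of independent randomness and of states at times at least $KH-k$.

The secret $V^{p,\ell}_{H-\ell}$ affects states only up to time $K(H-\ell+1)$. If $\ell>\lfloor k/K\rfloor+1$, it is therefore independent of the report of $p$ at $(H,\ell)$. A mark there has probability at most $1/N$. We add these events to the union bound. ∎

#### B.3 The reward

For a policy in the class under consideration, list the laws of the parents of $R_0,\dots,R_{\tau^*}$ in one vector. These vectors form a compact set in a finite-dimensional space. Under the hypothesis of Prop. 2, Lemma 2 places the expert's vector outside its convex hull.

Strict separation gives functions $f_\tau$ of the parents of $R_\tau$ such that

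$$\sum_{\tau\le\tau^*}\mathbb E[f_\tau]>\max_\pi\sum_{\tau\le\tau^*}\mathbb E[f_\tau\mid\mathrm{do}(\pi)].$$

Set $R_\tau=\gamma^{-\tau}f_\tau$ for $\tau\le\tau^*$ and $R_\tau=0$ afterwards. The clock is a parent of the reward, so this is one time-independent structural function. ∎

### C Proof of Proposition 3

Absorb each relay chain into the mechanism of its child. This may make mechanisms depend on time, which the proof allows. Fix a model $M$ with observational distribution $P$, and first work in one copy.

**Blocks.** The value $V^p_s$ and the noise of $Z^p_s$ determine a response function $\Phi^p_s$ (Balke and Pearl 1994). It maps the $C$-parents of $Z^p_s$ to $Z^p_s$.

The *block* $(g,s)$ consists of $U^g_s$ and the variables $\Phi^p_s,C^p_s,Q^p_s$ of the ports of $g$. Different blocks are independent. Within a block, (2) gives

$$(\Phi^q,C^q)\perp\!\!\!\perp Q^{q'},\qquad \Phi^q\perp\!\!\!\perp(\Phi^{q'},C^{q'}),\qquad \Phi^q\perp\!\!\!\perp U^g.\tag{7}$$

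**Surrogates.** Each column gets its own copies of some block variables, in the spirit of the inflation technique (Wolfe, Spekkens, and Fritz 2019). For a port $p$ and a cell $(t,\ell)$, put $s=t-\ell$. Define $(\tilde\Phi^p_{t,\ell},\tilde C^p_{t,\ell})$ as follows, using fresh private noise for every draw.

- If $p$ is marked, use the true pair $(\Phi^p_s,C^p_s)$.
- If $p$ is called but not marked, keep $C^p_s$ and draw $\tilde\Phi$ from the law of $\Phi^p_s$ given $C^p_s$.
- Otherwise, draw an independent copy of the pair.

In each case the pair has its true law. Define

$$\tilde Z^p_{t,\ell}=\tilde\Phi^p_{t,\ell}\Big(\big(\tilde C^q_{t-\alpha,\ell+\beta}\big)_{p\to q}\Big),$$

with an argument equal to $\bot$ when $s-\alpha-\beta<0$. Obtain $\tilde X^p_t$ by running the memory mechanism on $\tilde Z^p_{t,t},\dots,\tilde Z^p_{t,0}$ with fresh noise.

If $p$ is marked at $(t,\ell)$, each $q$ above is called at its cell. Then $\tilde Z^p_{t,\ell}=Z^p_s$, which is observed because $p$ is not forbidden. If $p$ is not marked, the imitator draws $\tilde\Phi$ itself. No port is called above row $h+1$. Hence $\tilde X^p_t$ is a function of private noise and observed variables at times in $[t-h-2,t]$.

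**Each test keeps its law.** A test is a function of independent memory noises and a share of each block. The memory $X^p$ uses $\Phi^p$ and the variables $C^q$ with $p\to q$. By (G1), each share is therefore empty, a single $\Phi$, a single $C$, or part of one of the three tuples below. Surrogate shares from different blocks are independent, so it suffices to check these tuples.

1. *Wire test: $(\Phi^q,C^q,Q^{q'})$.* Both $\tilde X^q_t$ and $\tilde X^p_{t+\alpha}$ use the surrogates of $q$ from column $t$. Each such pair has its true law. It is a function of $(\Phi^q,C^q)$ and private noise, so it is independent of $Q^{q'}$ by (7).
2. *Binary test: $(\Phi^q,\Phi^{q'})$.* By validity, one of the ports is marked or not called. Its surrogate is true or fresh. By (7), it is independent of the other surrogate, as required.
3. *Unary test: $(\Phi^q,U^g)$.* By validity, the surrogate is true or fresh. So it is independent of $U^g$.

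In the seed test, all nonempty shares are single variables, and $Z^{p_0}_t=\tilde Z^{p_0}_{t,0}$. Thus replacing $X$ by $\tilde X$ preserves the law of every test and of every single $X^p_t$.

Do this independently in all $K$ copies. Let $\tilde A_\tau$ be the expert's action mechanism applied to the surrogate memories, with private noise. By the copy property, the parents of $R_\tau$ have the same law with $\tilde A$ as with $A$.

**Other compatible models.** Let $M'$ also have observational distribution $P$. Run the procedure built from $M$ on the states of $M'$. The joint law of $(S,\tilde A)$ is unchanged, so the observed parents of $R_\tau$ still have their law under $P$.

It remains to show that the hidden parents of $R_\tau$ are independent of its observed parents, both under the expert and under $\tilde A$. The clock is independent of the base diagram. By the copy property, we can treat each test separately.

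- In a wire test, $Q^{q'}$ reaches observed variables and $X$-memories only through $C^{q'}$. By (G1), $C^{q'}$ is not an ancestor of $X^p$ or $X^q$. Neither it nor any of its descendants is read by $\tilde X^p$ or $\tilde X^q$.
- In a unary test, $U^g$ reaches them only through $C^q$. By (G1), $C^q$ is not an ancestor of $Z^q$ or $X^q$. The surrogate $\tilde X^q$ reads $C^q$ only where $q$ is called and unmarked, which validity excludes.

These facts depend only on the diagram and the marking. Hence the parents of $R_\tau$ have their expert law in $M'$ as well.

**Removing the private memory.** We use the marginal-matching argument of Derman and Strauch (1966). Let $\mathcal E$ collect all variables other than actions and rewards. It is unaffected by the policy. Given $\mathcal E$, the law of $\tilde A_{\tau-3K:\tau}$ depends only on $S_{\tau-K(h+6):\tau}$.

Define $\pi_\tau$ as the conditional law of $\tilde A_\tau$ given these states and $\tilde A_{\tau-3K:\tau-1}$. By induction on $\tau$, the actions $A_{\tau-3K:\tau}$ under $\pi$ have the same law given $\mathcal E$ as $\tilde A_{\tau-3K:\tau}$. This holds in every compatible model. The action parents of each reward fit in one such interval, so $\pi$ matches the law of every reward. ∎

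### D Proof of Corollary 1

**Part 1.** Hardness follows from Thm. 1 and Berger's theorem. We show that non-imitability is recursively enumerable.

For fixed observed alphabets, the policy space is compact and each discounted return is continuous. If a template is not imitable, then finitely many models with a common observational distribution already exclude every policy. By compactness again, there is a horizon $T$ at which every policy has, in one of these models, a truncated return gap exceeding the bound $2\max|R|\,\gamma^T/(1-\gamma)$ on the tail. Conversely, such models witness non-imitability.

Two finite hidden Markov models have the same output law if they agree on all words of length up to their total number of states (Paz 1971). So, once $T$, the number of models and the alphabet sizes are fixed, the existence of a witness is a first-order statement over the reals. Such statements are decidable (Tarski 1951), and we can enumerate all choices.

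**Part 2.** By Thm. 1, $w(\mathcal G)<\infty$ exactly when $h(\mathcal T)<\infty$. Apply the theorem of Gurevich and Koryakov.

**Part 3.** A computable bound on finite $w(\mathcal G)$ would give one on finite $h(\mathcal T)$. For fixed $h$, a tiling of vertical period $h$ exists exactly when the finite graph of compatible cyclic columns has a cycle. Periodic tileability would then be decidable.

**Part 4.** Suppose that $\mathcal T$ tiles a square of side $T+1$. Appendix A then gives a valid marking on the cells with $t\le T$. For rewards up to time $T$, Appendix C uses only these cells. So it gives a policy matching $R_0,\dots,R_T$ in all compatible models.

If a computable horizon certified imitability, then by Thm. 1, tiling one square of computable size would decide whether $\mathcal T$ tiles the plane. This contradicts Berger's theorem. ∎
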